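# GAUSS-SEIDEL METHODS FOR MULTI-VALUED MIXED COMPLEMENTARITY PROBLEMS WITHOUT QUASI-DIAGONALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mixed complementarity problems on a box bounded from below, with a cost mapping that is a sum of compositions of upper Z-mappings and diagonal monotone mappings, all of Kakutani type. The Gauss-Seidel method of Allevi, Gnudi and Konnov requires the images of the Z-mappings to be rectangles. We remove this requirement by running the method on convex combinations of values at neighbouring grid points. From any feasible point, it finds an $\varepsilon$-solution in the sense of Goldstein with at most $3n^2L$ evaluations of each Z-mapping, where $L=O(n/\varepsilon)$ is the total number of grid steps along the axes. An evaluation returns one element supplied by the upper Z property, and scalar inclusions for the diagonal factors are solved exactly. For deterministic methods using such evaluations, the order $1/\varepsilon$ is optimal in each dimension $n\ge2$. As $\varepsilon\to0$, all limit points of the outputs are solutions. No deterministic method with finitely many evaluations per iteration can ensure convergence of the whole sequence to a solution on this class. For rectangular images, one evaluation per step gives monotone convergence.

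*Mathematics Subject Classification*: 90C33, 65K15.

*Key words and phrases*: Mixed complementarity problem, Multi-valued Z-mappings, Gauss-Seidel algorithm, Evaluation complexity.

## 1. Introduction and Preliminaries

Complementarity problems with off-diagonal antitone cost mappings can be solved by lowering the variables one at a time. This is classical for single-valued mappings; see [17]. We are concerned with the multi-valued case.

Vector inequalities are componentwise, and $\Pi(S)$ is the family of nonempty subsets of $S$. Let
$$D=\{x\in R^n\mid a\le x\le b\},\qquad -\infty<a_i<b_i\le+\infty,$$
and let $G:D\to\Pi(R^n)$. The *mixed complementarity problem* (MCP) asks for $x\in D$ and $g\in G(x)$ such that, for every $i$,
$$x_i<b_i\ \Rightarrow\ g_i\ge0, \tag{1}$$
$$x_i>a_i\ \Rightarrow\ g_i\le0. \tag{2}$$
The *feasible set* $Q$ consists of the points $x\in D$ at which some $g\in G(x)$ satisfies (1). We consider mappings
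$$G(x)=\sum_{s=1}^lF^{(s)}\circ H^{(s)}(x), \tag{3}$$
where the $F^{(s)}$ are upper Z-mappings and the $H^{(s)}$ are diagonal and monotone, all of Kakutani type.

Konnov [11, 12] constructed Jacobi algorithms for such problems. Allevi, Gnudi and Konnov [2, Theorem 1] proved that a Gauss-Seidel algorithm started in $Q$ decreases to a solution, provided that each $F^{(s)}$ is also *quasi-diagonal*, that is, has rectangular images. A coordinate step of their algorithm is in general an infinite bisection, and no complexity bound is given. Related methods appear in [1], [13] (under-relaxation) and [3] (inclusions).

Quasi-diagonality excludes basic multi-valued Z-mappings, such as the subdifferential of $|x_1-x_2|$. The obstacle is not only in the proof: without quasi-diagonality it may be impossible to change a single coordinate and stay in $Q$ (Example 1). We prove the following.

- Without quasi-diagonality, a modified Gauss-Seidel algorithm started in $Q$ reaches an $\varepsilon$-solution with an explicit number of evaluations, of order $n^3/\varepsilon$. The bound involves no Lipschitz constant and no bound on the $F^{(s)}$. Limit points of the outputs, as $\varepsilon\to0$, are solutions (Theorem 1).
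- With quasi-diagonality, the monotone convergence of [2] is obtained with one evaluation in place of each bisection (Theorem 2).
- For deterministic methods using the same evaluations, the order $1/\varepsilon$ is optimal when $n\ge2$ (Theorem 3). We make no such claim for the dependence on $n$.
- The statement about limit points is weaker than convergence of the whole sequence. This loss is unavoidable for deterministic methods with finitely many evaluations per iteration (Theorem 4).

The method borrows from several sources. Allowing two adjacent levels for each variable is the device of $\varepsilon$-relaxation and auction algorithms; see [4]. Our transfer step, and the way we count its repetitions, are adapted from Orlin's algorithm for minimizing submodular set functions [15]. The diagonal factors are handled by a variant of Minty's parametrization [14].

Outside the complementarity literature, the closest result we know is the auction algorithm of Garg, Husić and Végh [8]. It treats exchange markets with multi-valued gross substitute demands that are scale invariant and exhaust the budgets. Its bound is of order $\varepsilon^{-2}$, for a different notion of approximation, and it uses a subroutine which they implement under further assumptions such as bounded elasticity. Our evaluations correspond to their demand oracle. For the theory of gross substitute correspondences, see [7, 16].

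## 2. Properties of Multi-valued Z-Mappings

We use the terminology of [2].

**Definition 1.** A mapping $F:Y\to\Pi(R^n)$ on a rectangle $Y\subseteq R^n$ is

(a) an *upper Z-mapping* if, whenever $y\le y'$ and $f'\in F(y')$, there is $f\in F(y)$ with $f_k\ge f'_k$ for all $k$ such that $y_k=y'_k$;

(b) *quasi-diagonal* if $F(y)=\prod_iF_i(y)$, and *diagonal* if $F(y)=\prod_iF_i(y_i)$;

(c) *monotone* if $\langle f-f',y-y'\rangle\ge0$ for all $f\in F(y)$, $f'\in F(y')$;

(d) a *K-mapping* if it is upper semicontinuous and has convex compact images.

A single-valued upper Z-mapping is called a Z-mapping. Our standing assumption is the following.

**(A)** *In (3), each $H^{(s)}$ is a diagonal monotone K-mapping on $D$, and each $F^{(s)}$ is an upper Z- and K-mapping on a rectangle $Y^{(s)}\supseteq H^{(s)}(D)$.*

This is the assumption of [2] with quasi-diagonality deleted. It covers, for instance, subdifferentials of finite convex submodular functions [7].

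**Example 1.** Let $D=[0,1]^2$ and
$$G(x)=(1,1)+2\,\mathrm{Sgn}(x_1-x_2)\,(1,-1),$$
where $\mathrm{Sgn}$ is the sign function with $\mathrm{Sgn}(0)=[-1,1]$. This is an upper Z- and K-mapping. Off the diagonal, the smaller coordinate has cost $-1$, so $Q$ is the diagonal of the square. Since $g_1+g_2=2$, the only solution is the origin. The algorithm of [2] stays forever at any starting point $(t,t)$ with $0<t<1$.

We next specify how the mappings are accessed and what an approximate solution is.

**Definition 2.** An *evaluation* of an upper Z-mapping $F$ at $y$ returns one element $f\in F(y)$. The request may refer to the initial pair or a previously returned pair $(y',f')$ with $y\le y'$. In that case $f$ must satisfy the inequalities of Definition 1(a).

For a single-valued mapping, an evaluation is just a function value. Let $B_\varepsilon(h)$ be the closed ball about $h$ in the maximum norm.

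**Definition 3.** A point $x\in D$ is *$\varepsilon$-feasible* if there are $h^{(s)}\in H^{(s)}(x)$ and
$$g\in\sum_{s=1}^l\operatorname{conv}F^{(s)}\big(B_\varepsilon(h^{(s)})\cap Y^{(s)}\big) \tag{4}$$
satisfying (1). It is an *$\varepsilon$-solution* if $g$ can be chosen to satisfy both (1) and (2).

For $l=1$ and $H^{(1)}=I$, this is the analogue of Goldstein's stationarity [9], with zero residual. If the $F^{(s)}$ are Lipschitz in the Hausdorff metric, the vector $g$ in (4) lies within $O(\varepsilon)$ of $G(x)$.

**Lemma 1.** *Let $\varepsilon_j\to0$ and $x^j\to x$. If each $x^j$ is $\varepsilon_j$-feasible, then $x\in Q$. If each $x^j$ is an $\varepsilon_j$-solution, then $x$ solves MCP.*

*Proof.* Take $h^{(s),j}$ and $g^j$ from Definition 3. Along a subsequence, $h^{(s),j}\to h^{(s)}\in H^{(s)}(x)$ for every $s$. Given $\delta>0$, upper semicontinuity places the $s$-th term of (4) in the convex set $F^{(s)}(h^{(s)})+B_\delta(0)$ for large $j$. Hence $\{g^j\}$ has a limit point $g\in\sum_sF^{(s)}(h^{(s)})\subseteq G(x)$. A strict inequality $x_i<b_i$ or $x_i>a_i$ also holds at $x^j$ for large $j$, so (1) and (2) pass to the limit. ■

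From now on we fix $\tilde x\in Q$, together with $\tilde h^{(s)}\in H^{(s)}(\tilde x)$ and $\tilde f^{(s)}\in F^{(s)}(\tilde h^{(s)})$ such that $\tilde g=\sum_s\tilde f^{(s)}$ satisfies (1) at $\tilde x$. Put
$$\Delta_i=\tilde x_i-a_i+\sum_{s=1}^l\big(\tilde h^{(s)}_i-\min H_i^{(s)}(a_i)\big).$$

**Lemma 2.** *There are a box $U=[\alpha,\tilde u]$ with $\tilde u_i-\alpha_i=\Delta_i$, and single-valued diagonal mappings $\xi,\eta^{(1)},\dots,\eta^{(l)}$ on $U$ with nondecreasing 1-Lipschitz components, such that*
$$\eta^{(s)}(u)\in H^{(s)}(\xi(u)),\qquad \xi(\alpha)=a,\qquad \xi(\tilde u)=\tilde x,\qquad \eta^{(s)}(\tilde u)=\tilde h^{(s)}.$$

*Proof.* Fix $i$. For $t\in[a_i,\tilde x_i]$ write
$$H_i^{(s)}(t)\cap(-\infty,\tilde h_i^{(s)}]=[\beta_s(t),\gamma_s(t)].$$
By monotonicity these intervals are nonempty, and $\gamma_s(t)\le\beta_s(t')$ for $t<t'$. So the set $C\subset R^{1+l}$ of vectors
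$$\Big(t,\ \big((1-\lambda)\beta_s(t)+\lambda\gamma_s(t)\big)_{s=1}^l\Big),\qquad t\in[a_i,\tilde x_i],\ \lambda\in[0,1],$$
is totally ordered. The sum of the coordinates is therefore injective on $C$, and the components of its inverse are nondecreasing and 1-Lipschitz.

The range of this sum is the image of $[a_i,\tilde x_i]$ under $t\mapsto t+\sum_s[\beta_s(t),\gamma_s(t)]$. This mapping is upper semicontinuous and interval-valued, so the range is connected. Its end points $\alpha_i$ and $\tilde u_i$ come from $(t,\lambda)=(a_i,0)$ and $(\tilde x_i,1)$. Take $(\xi_i,\eta_i^{(1)},\dots,\eta_i^{(l)})$ to be the inverse. ■

Computing these functions at $u_i$ amounts to solving the scalar monotone inclusion $u_i\in t+\sum_sH_i^{(s)}(t)$, which does not involve the $F^{(s)}$. We assume that this is done exactly. If $l=1$ and $H^{(1)}=I$, one may simply use $U=[a,\tilde x]$ and $\xi=\eta^{(1)}=I$. Define
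$$T(u)=\sum_{s=1}^lF^{(s)}(\eta^{(s)}(u))\subseteq G(\xi(u)),\qquad u\in U.$$
This is a K-mapping. It is upper Z because the $\eta^{(s)}$ are diagonal and nondecreasing. We store elements of $T(u)$ with their summands, so an evaluation of $T$ consists of one evaluation of each $F^{(s)}$.

The last tool is a standard alternative, also used in [15].

**Lemma 3.** *Let $A$ be a square matrix with nonpositive off-diagonal entries, and let $q\ge0$, $q\ne0$. Gaussian elimination yields $z\ge0$, $z\neq0$, such that $Az=q$ or $Az\le0$.*

*Proof.* A matrix with nonpositive off-diagonal entries and positive leading principal minors has a nonnegative inverse [6]. If this applies to $A$, take $z=A^{-1}q$.

Otherwise, let $j$ be the order of the first nonpositive leading minor. Let $A'$ be the leading block of order $j-1$, and let $y\le0$ be the part of column $j$ above the diagonal. Put $z=(-(A')^{-1}y,1,0,\dots,0)\ge0$. The first $j-1$ entries of $Az$ vanish. The $j$-th is the ratio of the leading minors of orders $j$ and $j-1$, so it is nonpositive. The remaining entries involve only off-diagonal elements of $A$, so they too are nonpositive. ■

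## 3. Extended Gauss-Seidel Algorithms for MCP

Fix $\varepsilon>0$ and put
$$L_i=\lceil\Delta_i/\varepsilon\rceil,\qquad L=\sum_{i=1}^nL_i,\qquad E=(n+1)(2n-1)L\le3n^2L.$$
To an integer vector $m$ with $0\le m_i\le L_i$ we assign its *depth* $|m|=\sum_im_i$ and the grid point $u(m)$ given by
$$u_i(m)=\max\{\alpha_i,\ \tilde u_i-\varepsilon m_i\}.$$
Lemma 2 is thus needed at no more than $L+n$ scalar arguments.

A *record* $r$ consists of such a vector $m(r)$ and an element $v(r)\in T(u(m(r)))$. Records created by different evaluations are regarded as distinct. A *bundle* is a finite set of records with positive weights $w_r$ adding up to one. It determines
$$\mu_i=\min_rm_i(r),\qquad x=\xi(u(\mu)),\qquad g=\sum_rw_rv(r). \tag{5}$$

The *$i$-th key* of a record $r$ is the pair $(m_i(r),|m(r)|)$, and keys are compared lexicographically. The *parent* $p_i$ is the record of the bundle with the least $i$-th key, ties going to the oldest record. In particular, $m_i(p_i)=\mu_i$.

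If $\mu_i<L_i$, one evaluation of $T$ produces a *child* $c_i$ with
$$m(c_i)=m(p_i)+e^i,\qquad v_k(c_i)\ge v_k(p_i)\quad\text{for }k\ne i, \tag{6}$$
where $e^i$ is the $i$-th unit vector. The child is computed when first needed and is reused as long as $p_i$ is unchanged.

**Algorithm 1 (Gauss-Seidel with bundles).** Choose blocks $I_k\subseteq\{1,\dots,n\}$, $k=0,1,\dots$, such that every index lies in infinitely many of them. Start from the single record $(0,\tilde g)$. At iteration $k$, denote the quantities (5) by $\mu^k,x^k,g^k$ and apply the following procedure.

**Procedure (Transfer).**

*Step 1.* Let $J=\{i\in I_k\mid\mu_i<L_i,\ g_i\ge0\}$. If $g_i=0$ for all $i\in J$, the iteration is *idle* and ends here.

*Step 2.* Apply Lemma 3 to $q=(g_i)_{i\in J}$ and
$$A=\big(v_i(p_j)-v_i(c_j)\big)_{i,j\in J}.$$
Set $\bar\theta=1$ if $Az=q$, and $\bar\theta=\infty$ otherwise. For all $j\in J$, move the weight $\theta z_j$ from $p_j$ to $c_j$, where $\theta\le\bar\theta$ is the largest number that keeps the weights nonnegative. Delete the records of zero weight.

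*Step 3.* While there are more than $n+1$ records, find a nonzero vector $(\nu_r)$ with
$$\sum_r\nu_r=0,\qquad\sum_r\nu_rv(r)=0,\qquad\sum_r\nu_r|m(r)|\ge0.$$
Add to $w$ the largest multiple of $\nu$ that keeps it nonnegative, and delete the records of zero weight.

Cyclic one-element blocks give a Gauss-Seidel method in the usual sense. A step for a coordinate with $g_i>0$ then shifts weight one level down in that coordinate, until either $g_i=0$ or the parent is used up.

**Theorem 1.** *Suppose that (A) holds and $\tilde x\in Q$.*

(i) *For every admissible choice of blocks, Algorithm 1 is well defined and makes at most $E$ evaluations in total. The points $x^k$ are $\varepsilon$-feasible and satisfy $a\le x^{k+1}\le x^k\le\tilde x$. They are eventually equal to an $\varepsilon$-solution, and $\{g^k\}$ converges to a vector that satisfies (1), (2), (4) at that point.*

(ii) *If $I_k=\{1,\dots,n\}$ for all $k$, an idle iteration occurs after at most $E+n+1$ others. At that iteration, $x^k$ and $g^k$ satisfy (1), (2), (4). Apart from evaluations, each iteration takes $O(n^4)$ arithmetic operations.*

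(iii) *Let $\varepsilon_j\to0$, and let $y^j$ be the $\varepsilon_j$-solution obtained from $\tilde x$. The set $S$ of solutions of MCP in $[a,\tilde x]$ is nonempty, every limit point of $\{y^j\}$ lies in $S$, and $\operatorname{dist}(y^j,S)\to0$.*

*Proof.* We first check that the procedure is well defined. By (6), $A$ has nonpositive off-diagonal entries, so Lemma 3 applies. Step 2 raises the mean depth $\sum_rw_r|m(r)|$ by $\theta\sum_jz_j$. Hence the direction in which the weights change is nonzero. Its entries add up to zero, so $\theta$ is finite. If $\theta<\bar\theta$, some parent $p_j$ with $j\in J$ is deleted.

In Step 3, the vector $\nu$ exists by affine dependence, after a change of sign if necessary. This step preserves $g$ and does not lower the mean depth.

*Invariants.* Every record that enters the bundle is a child of one already there. So $\mu^k$ is nondecreasing and $x^k$ is nonincreasing. The child $c_j$ differs from $p_j$ only in coordinate $j$, where its level is $\mu_j+1$. By induction, all records of the bundle satisfy
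$$\mu_i\le m_i(r)\le\mu_i+1\qquad(i=1,\dots,n). \tag{7}$$
By Lemma 2, $g^k$ therefore satisfies (4) with $h^{(s)}=\eta^{(s)}(u(\mu^k))$.

A non-idle iteration gives
$$g^{k+1}=g^k-\theta\sum_{j\in J}z_j\big(v(p_j)-v(c_j)\big). \tag{8}$$
For $i\notin J$, (6) yields $g_i^{k+1}\ge g_i^k$. For $i\in J$, either $g_i^{k+1}=(1-\theta)g_i^k$ with $\theta\le1$, or $g_i^{k+1}\ge g_i^k$. Thus a nonnegative component stays nonnegative.

If $g_i^k<0$, this component has been negative from the start. Then $\tilde x_i=b_i$ and $i$ has never belonged to $J$, so $\mu_i^k=0$ and $x_i^k=b_i$. Hence (1) holds, and $x^k$ is $\varepsilon$-feasible.

*The number of evaluations.* Fix $i$ and put $d_i=|m(p_i)|$. The $i$-th key of any child $c_j$ is strictly greater than that of $p_j$, and hence than $(\mu_i,d_i)$. So the pair $(\mu_i,d_i)$ never decreases. While it is constant, no record with this key enters the bundle. It follows that $p_i$ changes only by being deleted, and that it never returns. Each value of the pair thus accounts for at most $n+1$ parents.

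To count these values, let $M=\sum_{j\ne i}\mu_j$. This quantity is nondecreasing and lies in $[0,L-L_i]$. By (7),
$$M\le d_i-\mu_i\le M+n-1.$$
If $M$ runs from $M'$ to $M''$ while $\mu_i$ is constant, then $d_i$ takes at most $M''-M'+n$ values in that period. Summing over $\mu_i=0,\dots,L_i-1$ gives at most $L-L_i+nL_i$ values of the pair. Summing over $i$ gives $(2n-1)L$.

Consequently at most $E$ pairs $(i,p_i)$ with $\mu_i<L_i$ ever occur. This bounds the number of evaluations. It also bounds the number of iterations with $\theta<\bar\theta$.

*Convergence.* For large $k$, the vector $\mu^k=\mu$ is constant, and every non-idle iteration has $\theta=\bar\theta=1$. The mean depth lies in $[0,L]$, so the amounts $\theta\sum_jz_j$ have a finite sum over all iterations. Only finitely many records exist, so (8) shows that $g^k$ converges to some $g^*$.

The limit lies in the convex hull of the finitely many vectors $v(r)$ whose records satisfy (7). Thus (4) and (1) hold for $g^*$ at $x=\xi(u(\mu))$.

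If $x_i>a_i$, then $\mu_i<L_i$. For large $k$ with $i\in I_k$, either $g_i^k<0$, or $i\in J$ and $g_i^{k+1}=0$. Hence $g_i^*\le0$, which is (2). This proves (i).

*Full blocks.* At an idle iteration, $g_i\le0$ whenever $\mu_i<L_i$, so (2) holds. An iteration with $\theta=\bar\theta=1$ makes $g_i=0$ on $J$. If the next iteration is not idle, some component must have passed from a negative to a positive value. This happens at most once for each index.

There are thus at most $n+1$ iterations with $\theta=\bar\theta$, and at most $E$ with $\theta<\bar\theta$. Each iteration solves at most $n+1$ linear systems of size $O(n)$. This proves (ii).

Finally, (iii) follows from Lemma 1 and the compactness of $[a,\tilde x]$. ■

In particular, $\{y^j\}$ converges when there is only one solution below $\tilde x$. The theorem also strengthens the existence result [2, Corollary 1].

**Corollary 1.** *Under (A), MCP is solvable if and only if $Q\ne\emptyset$. Every $\tilde x\in Q$ is joined to a solution by a continuous nonincreasing path in $Q$.*

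*Proof.* Solutions belong to $Q$, so it suffices to construct the path. By (7), consecutive points $u(\mu^k)$ are at most $\varepsilon$ apart in the maximum norm. Join them by segments, parametrize by $\ell_1$-length, and extend the path by a constant to $[0,\sum_i\Delta_i]$.

These paths are nonincreasing and uniformly Lipschitz. By the Arzelà-Ascoli theorem, they converge uniformly to a path $\gamma$ along some sequence $\varepsilon_j\to0$. Each point of $\xi\circ\gamma$ is a limit of $\varepsilon_j$-feasible points, and its end point is a limit of $\varepsilon_j$-solutions. Lemma 1 completes the proof. ■

In the quasi-diagonal case, neither bundles nor bisection are needed. The following variant is close in spirit to the under-relaxation in [13].

**Algorithm 2 (One evaluation per step).** Start from $u^0=\tilde u$, $g^0=\tilde g$ and numbers $\tau_1,\dots,\tau_n>0$. Choose indices $i_k$ so that each index occurs infinitely often. At iteration $k$, put $i=i_k$ and obtain $y$ from $u^k$ by replacing $u_i^k$ with $\max\{\alpha_i,u_i^k-\tau_i\}$. Evaluate $v\in T(y)$ with $v_j\ge g_j^k$ for $j\ne i$. If $v_i\ge0$, set $(u^{k+1},g^{k+1})=(y,v)$. Otherwise keep $(u^k,g^k)$ and halve $\tau_i$.

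**Theorem 2.** *Suppose that (A) holds, $\tilde x\in Q$, and all $F^{(s)}$ are quasi-diagonal. Then the points $x^k=\xi(u^k)$ of Algorithm 2 lie in $Q$, are nonincreasing, and converge to a solution $x^*$ with $a\le x^*\le\tilde x$.*

*Proof.* An accepted step has $v_i\ge0$, changes no other coordinate of $x$, and lowers no other component of $g$. So (1) is preserved and $x^k\in Q$. The sequence $\{u^k\}$ decreases to some $u^*\in U$. Put $x^*=\xi(u^*)$. A limit point of $\{g^k\}$ shows that the interval $T_i(u^*)$ contains a nonnegative number whenever $x_i^*<b_i$.

If $x_i^*>a_i$, then $u_i^*>\alpha_i$. Steps in coordinate $i$ must then be rejected infinitely often, since otherwise $u_i^k$ would reach $\alpha_i$. Thus $\tau_i\to0$, the rejected points tend to $u^*$, and $T_i(u^*)$ contains a nonpositive number.

Each interval $T_i(u^*)$ therefore contains a number satisfying (1) and (2) for the index $i$. Since $T(u^*)=\prod_iT_i(u^*)$, the point $x^*$ is a solution. ■

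## 4. Worst-Case Examples

In this section $l=1$, $H^{(1)}=I$ and $n=2$. Appending zero components extends both results to any $n\ge2$.

The first result hides a path from the method, a technique familiar from lower bounds for Brouwer fixed points [10].

**Theorem 3.** *Let $N\ge10$ be an integer, $D=[0,N]^2$, $\tilde x=(N,N)$, $\tilde g=(1,1)$ and $0<\varepsilon<1/2$. Suppose that a deterministic method accesses $G$ only through the evaluations of Definition 2. Suppose also that it finds an $\varepsilon$-solution for every quasi-diagonal upper Z- and K-mapping with $\tilde g\in G(\tilde x)$, whichever valid answers it receives. Then it makes more than $(N-10)/49$ evaluations in the worst case.*

*Proof.* A *cell* is an integer vector $c\le(N,N)$, identified with the square $[c_1-1,c_1]\times[c_2-1,c_2]$. Its *level* is $\ell(c)=2N-c_1-c_2$. A *staircase* is a finite or infinite sequence of cells that starts at $(N,N)$ and lowers one coordinate by one at each step. Any two of its cells are comparable. A cell *touches* a staircase if it is within distance one of it in the maximum norm.

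*The mappings.* Let $P$ be a finite staircase with last cell $\omega\ge(3,3)$. Put $f_1(c)=1$ if $P$ has a cell in the column of $c$, at or above $c$. Put $f_2(c)=1$ if $P$ has a cell in the row of $c$, at or to the right of $c$. In all other cases put $f_k(c)=-1$. Define
$$V(c)=\begin{cases}\{f(c)\}&\text{if }c\text{ touches }P,\\ [-1,f_1(c)]\times[-1,f_2(c)]&\text{otherwise.}\end{cases}$$
Let $G_P(x)$ be the smallest rectangle containing $V(c)$ for all cells $c\subseteq D$ that contain $x$. This is a quasi-diagonal K-mapping. It is upper Z because each $f_k$ is nonincreasing in the other coordinate.

*Their $\varepsilon$-solutions.* The cells of $D$ meeting $B_\varepsilon(x)$ lie in a block $W\subseteq D$ of $2\times2$ cells. We claim that $x$ is not an $\varepsilon$-solution if $\omega\notin W$.

Suppose that $P$ contains a cell of $W$. Since $P$ does not end in $W$, it contains the upper left or the lower right cell of $W$. In the first case $f_1=1$ on $W$, and in the second $f_2=1$ on $W$. All cells of $W$ touch $P$, so every $g$ in (4) has the corresponding component equal to $1$. As $x\ge(1,1)$, condition (2) fails.

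Suppose now that $P$ contains no cell of $W$. It cannot have both a cell above $W$ in a column of $W$ and a cell to the right of $W$ in a row of $W$, because these would be incomparable. So $f_k=-1$ on $W$ for some $k$, and every $g$ in (4) has $g_k=-1$. Since $f_k(c)=1$ whenever $c_k=N$, we have $x_k<N$, and (1) fails.

This proves the claim. Every $\varepsilon$-solution therefore satisfies
$$\omega_1+\omega_2-4\le x_1+x_2\le\omega_1+\omega_2+2. \tag{9}$$

*The answers.* For a request at $y$, let $c$ be the cell with $c_k=\max\{1,\lceil y_k\rceil\}$. If $c$ touches $P$, answer $f(c)$. Otherwise, answer $g_k=g'_k$ when the request refers to a pair $(y',g')$ with $y'_k=y_k$, and $g_k=-1$ in all other cases. By induction and the monotonicity of $f_k$, each answer lies in $V(c)$ and complies with Definition 2.

*The adversary.* It keeps a finite set $X$ of forbidden cells and a finite staircase $P_0$ with last cell $\omega_0$. Initially $X=\emptyset$ and $P_0$ is a single cell. It maintains two properties:

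(a) some infinite staircase extends $P_0$ and avoids $X$;

(b) every infinite staircase avoiding $X$ passes through $\omega_0$.

A cell $c'$ is *tested* as follows.

- If $\ell(c')\le\ell(\omega_0)$, nothing is done.
- Otherwise, if some infinite staircase avoids $X\cup\{c'\}$, the cell $c'$ is added to $X$. By (b), the initial part of that staircase can be replaced with $P_0$, so (a) persists.
- In the remaining case, $P_0$ is extended up to $c'$ along a staircase given by (a). Property (b) then holds for the new last cell.

Before answering a request with cell $c$, the adversary tests the at most 49 cells within distance three of $c$. Call a finite staircase $P$ *consistent* if it extends $P_0$ and is an initial part of an infinite staircase avoiding $X$. A tested cell lies in a consistent $P$ exactly when it lies in $P_0$. So $P_0$ determines whether $c$ touches $P$.

Suppose that $c$ touches $P_0$ at a cell $c'$. The two successors of $c'$ on a staircase given by (a) have been tested, so they lie in $P_0$. Hence $\ell(\omega_0)\ge\ell(c')+2\ge\ell(c)$. Since $f(c)$ depends only on cells of level at most $\ell(c)$, it is determined by $P_0$. Thus all consistent staircases give the same answer, and the adversary returns it.

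*The count.* We show that $\ell(\omega_0)\le|X|$. From each cell of $P_0$ other than $\omega_0$, draw an infinite ray of cells, downwards if $P_0$ moves left and leftwards if $P_0$ moves down. The cell of $P_0$ is not included in the ray.

The vertical rays lie in different columns and the horizontal rays in different rows. A vertical ray cannot meet a horizontal one, since their origins would then be incomparable. Following $P_0$ and then one of the rays gives an infinite staircase that misses $\omega_0$. By (b), each of these $\ell(\omega_0)$ disjoint rays meets $X$, as required.

After at most $(N-10)/49$ requests, we therefore have $\ell(\omega_0)+7\le N-3$. Then $P_0$ and a consistent staircase seven cells longer both end at cells $\ge(3,3)$. The two mappings give the same answers, but by (9) they have no common $\varepsilon$-solution. ■

After rescaling to the unit square, Theorems 1 and 3 show that the complexity in this model is of exact order $1/\varepsilon$. The lower bound uses the freedom in choosing elements of multi-valued images. It does not apply to single-valued problems, whose discrete analogues have polylogarithmic complexity in fixed dimension [5].

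The last result shows that Theorem 1(iii) cannot be strengthened to convergence, even if whole images are available. It also shows that no single deterministic method with finitely many evaluations per iteration has the guarantees of both Theorem 1(iii) and Theorem 2.

**Theorem 4.** *Let $D=[0,1]^2$. Consider a deterministic method that produces points $x^0,x^1,\dots$, each after finitely many requests for the entire set $G(y)$ at points $y$ of its choice. Suppose that, for every upper Z- and K-mapping $G$, the distance from $x^k$ to the solution set tends to zero. Then $\{x^k\}$ diverges for some continuous single-valued Z-mapping.*

*Proof.* Write $d=x_1-x_2$. We use mappings $G(x)=(\varphi_1(d),-\varphi_2(d))$, where $\varphi:[-1,1]\to R^2$ is nondecreasing and a jump is filled by the segment joining the one-sided limits. These are upper Z- and K-mappings. Put
$$\varphi_j^-=-4^{-j}(1,1),\qquad \varphi_j^+=\begin{cases}4^{-j}(2,1),&j\text{ even},\\4^{-j}(1,2),&j\text{ odd}.\end{cases}$$
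The first sequence increases to $0$ and the second decreases to $0$.

At stage $j$ we have an interval $[\sigma_j,\rho_j]\subseteq[1/8,1/4]$. The function $\varphi$ is defined, continuous and nondecreasing on $[-1,\sigma_j]\cup[\rho_j,1]$, with $\varphi(\sigma_j)=\varphi_j^-$ and $\varphi(\rho_j)=\varphi_j^+$. At stage $0$, the interval is $[1/8,1/4]$ and $\varphi$ is constant on either side.

For $t\in(\sigma_j,\rho_j)$, extend $\varphi$ by $\varphi_j^-$ on $(\sigma_j,t)$ and by $\varphi_j^+$ on $(t,\rho_j)$, and fill the jump at $t$. Call the resulting mapping $G^t$.

We find the solutions for $G^t$. If $d<t$, then $g_1<0<g_2$, which forces $x=(1,0)$ and contradicts $d<t$. If $d>t$, then $g_1>0>g_2$, which forces $x=(0,1)$ and is again impossible. On the line $d=t$ we have $x_1>0$ and $x_2<1$, so a solution needs $g_1\le0\le g_2$.

- For even $j$, the images on this line consist of the vectors $4^{-j}(3\lambda-1,1-2\lambda)$, $\lambda\in[0,1]$. Here $g_1\le0$ implies $g_2>0$, and the unique solution is $(t,0)$.
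- For odd $j$, they consist of the vectors $4^{-j}(2\lambda-1,1-3\lambda)$. Here $g_2\ge0$ implies $g_1<0$, and the unique solution is $(1,1-t)$.

Until the method, run on $G^t$, makes a request on the line $d=t$, each request has at most two possible answers as $t$ varies. The first request on that line thus belongs to a countable set independent of $t$. Choose $t$ for which no such request is ever made.

Run the method on $G^t$ until it produces an iterate $x^{k_j}$, with $k_j$ greater than the indices chosen earlier, such that $x_2^{k_j}<1/4$ for even $j$ and $x_2^{k_j}>1/2$ for odd $j$. Only finitely many requests have been made. So we can choose
$$\sigma_j<\sigma'<\sigma_{j+1}<t<\rho_{j+1}<\rho'<\rho_j$$
such that $\rho_{j+1}-\sigma_{j+1}\le2^{-j}$ and none of these requests has $d\in[\sigma',\rho']$.

Retain the values of $G^t$ for $d\le\sigma'$ and $d\ge\rho'$. On $[\sigma',\sigma_{j+1}]$ and $[\rho_{j+1},\rho']$, continue $\varphi$ linearly to the values $\varphi_{j+1}^-$ at $\sigma_{j+1}$ and $\varphi_{j+1}^+$ at $\rho_{j+1}$. This defines stage $j+1$ and changes no answer given so far.

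The intervals shrink to a point, where we set $\varphi=0$. The resulting $\varphi$ is continuous and nondecreasing, so it defines a continuous single-valued Z-mapping. On this mapping the method produces all the iterates $x^{k_j}$. Their second coordinates alternate between values below $1/4$ and above $1/2$, so the sequence diverges. ■
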